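\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\epsi}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\topl}{\operatorname{top}}
\newcommand{\qs}{\textsc{QuickStream}\xspace}
\newcommand{\scale}{\textsc{QuickScale}\xspace}
\newcommand{\target}{\textsc{QuickTarget}\xspace}
\newcommand{\qd}{\textsc{QuickDynamic}\xspace}

\title{Fully Dynamic Maximization of Monotone Submodular Functions\\
with $\mathrm{poly}(\log\log n)$ Amortized Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a monotone submodular function under a cardinality
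constraint $k$ when elements are inserted and deleted, with at most $n$ present at any
time. On a stream without deletions, a constant ratio costs only a constant number of
value queries per element. With deletions, the published bounds for general $k$ are
polylogarithmic in $n$. We reduce this overhead exponentially. For every fixed
$\epsi>0$, our randomized algorithm maintains a solution of expected ratio $1/2-\epsi$
with $O((\log\log n)^4)$ expected amortized queries per update. The bound does not depend
on $k$ or on the range of the function. The updates are chosen by an oblivious adversary,
and queries may contain any elements inserted so far. By a lower bound of Chen and Peng,
no constant ratio above $1/2$ is possible in this model with $n^{o(1)}$ queries per update.
\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{table}[t]
\caption{Queries per element or per update under a cardinality constraint, for fixed
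$\epsi$. The bounds with deletions are expected bounds against an oblivious adversary.}
\label{table:cmp}
\begin{center}\small
\begin{tabular}{llll}\toprule
Reference & Deletions & Ratio & Amortized queries\\ \midrule
Badanidiyuru et al.\ \cite{BMKK14} & no & $1/2-\epsi$ & $O(\log k)$\\
\qs \cite{Kuhnle20} & no & $1/4-\epsi$ & $O(1)$\\
Monemizadeh \cite{Mon20} & yes & $1/2-\epsi$ & $k^2\,\mathrm{polylog}(n)$\\
Lattanzi et al.\ \cite{LMNTZ20} & yes & $1/2-\epsi$ & $O(\log^6 k\,\log^2 n)$\\
Banihashem et al.\ \cite{BBGHJM23} & yes & $1/2-\epsi$ & $\mathrm{poly}(\log n,\log k)$\\
Banihashem et al.\ \cite{BBGHJM24} & yes & $1/2-\epsi$ & $k\,\mathrm{polylog}(k)$\\ \midrule
\qd (Theorem \ref{thm:main}) & yes & $1/2-\epsi$ & $O((\log\log n)^4)$\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

Let $f$ be a nonnegative set function, and write $f(e\mid S)=f(S\cup\{e\})-f(S)$ for the
gain of an element $e$ with respect to a set $S$. The function is \emph{monotone} if gains
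are nonnegative, and \emph{submodular} if they do not increase as $S$ grows. Choosing at
most $k$ elements to maximize such a function (SMCC) is a basic model of data
summarization, coverage and influence maximization. The function is given by a value
oracle, and the cost of an algorithm is its number of queries.

The greedy algorithm obtains ratio $1-1/e$ with $k$ queries per element \cite{NWF78}.
Thresholding lowers the cost per element to a logarithm. Kuhnle \cite{Kuhnle20} showed that
even a deterministic streaming algorithm needs only constant time per element: his \qs
obtains a constant ratio with one query per element, and a constant number of further
passes raises the ratio to $1-1/e-\epsi$.

We ask how much of this efficiency survives when elements can also leave. In the
\emph{fully dynamic} problem, the input is a sequence of insertions and deletions, and a
solution is required after each of them. The best ratio attainable with few queries is
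known to be $1/2$ \cite{LMNTZ20,BBGHJM23,CP22}. The number of queries is much less well
understood. For $k=n^{\Omega(1)}$, every published bound of which we are aware is at least a
power of $\log n$, for any constant ratio.

Two logarithmic factors are built into the design of these algorithms. First, the optimum is
unknown, so each element is given to about $\log k$ copies of the algorithm. Second, the
solution is assembled from about $\log n$ levels, which are rebuilt at different rates, and
one update may be charged by every level. We remove both factors.

\paragraph{Contributions}
Let $X_t$ be the set of \emph{live} elements after $t$ updates, and let $n\ge16$ be an upper
bound on $|X_t|$, which the algorithm need not know. Let
$\opt(X)=\max\{f(S):S\subseteq X,\ |S|\le k\}$. Throughout, the function and the updates are
fixed in advance (the adversary is \emph{oblivious}). A query may be any set of elements
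inserted so far, feasible or not, and it may contain deleted elements. The algorithm of
\cite{BBGHJM23} and the lower bound of \cite{CP22} allow the same queries.

\begin{itemize}
\item Our main result is the algorithm \qd (Section \ref{sec:main}).
\begin{theorem}\label{thm:main}
Let $0<\epsi<1/2$ and $\lambda=\log(\epsi^{-1}\log n)$. There is a randomized, fully dynamic
algorithm for SMCC with the following guarantees against an oblivious adversary, in the query
model above. After each update $t$, it outputs $S_t\subseteq X_t$ with $|S_t|\le k$ and
\[ \E f(S_t)\ge(1/2-\epsi)\,\opt(X_t). \]
The first $t$ updates use $O(t\,\epsi^{-5}\lambda^4)$ queries in expectation.
\end{theorem}

\item The factor due to guessing is removed by \scale (Section \ref{sec:scale}). It runs the
acceptance rule of \qs on random samples, and labels each element with the scale of the
optimum at which that element can matter. The labels are accurate to a polylogarithmic
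factor, and on average at most one label is assigned per update. Each element then
needs only $O(\lambda/\epsi)$ guesses.

\item The factor due to the levels is removed by \target (Section \ref{sec:target}), which
handles one guess. It still has up to $\log n$ levels. However, an element enters directly at its
own level, and adaptively placed \emph{barriers} confine the charge for its deletion to
$O(\lambda/\epsi)$ levels.
\end{itemize}
Table \ref{table:cmp} compares Theorem \ref{thm:main} with earlier results. Our bounds
concern queries only. The remaining computation is polynomial, and we have not optimized it
or the constants.

\subsection{Related Work}\label{sec:rw}

\paragraph{Linear-Time and Streaming Algorithms}
Stochastic greedy \cite{MBKVK15} obtains expected ratio $1-1/e-\epsi$ with a linear number of
queries. Deterministic linear-time algorithms are due to Kuhnle \cite{Kuhnle20} and,
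independently, Li et al.\ \cite{LFKK22}. From \cite{Kuhnle20} we take the rule that adds $e$ to
$A$ when $f(e\mid A)\ge f(A)/k$, and the plan of finding the scale of the optimum before
applying thresholds. The threshold $\opt/(2k)$, which gives ratio $1/2$, is from Badanidiyuru
et al.\ \cite{BMKK14}.

\paragraph{Fully Dynamic Algorithms}
The problem was introduced by Lattanzi et al.\ \cite{LMNTZ20} and Monemizadeh \cite{Mon20}.
Banihashem et al.\ \cite{BBGHJM23} identified gaps in the original analysis of
\cite{LMNTZ20}, which was subsequently revised, and gave another polylogarithmic algorithm.
These are the works closest to ours. We share with them the use of levels of random samples.
Like \cite{BBGHJM23}, we decide when to rebuild by counting deleted candidates rather than
deleted samples. Binary search over levels is used in \cite{BBGHJM24}. Matroid constraints
are treated in \cite{DFLNZ23,BBGHJM24,BGHJM26}, and the number of changes to the solution
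in \cite{DFLNSZ26}.

\paragraph{Lower Bounds}
Chen and Peng \cite{CP22} proved that, for constant $\epsi>0$ and $k$ at least a constant
depending on $\epsi$, ratio $1/2+\epsi$ requires $N^{\tilde\Omega(\epsi)}/k^3$ amortized queries
on sequences of length $N$. They require success at all times simultaneously with probability
$2/3$. A guarantee in expectation implies one of this kind, with $\epsi/2$ in place of $\epsi$,
by taking the best of $O(\epsi^{-1}\log N)$ independent copies. Hence the constant $1/2$ in
Theorem \ref{thm:main} cannot be improved.

\paragraph{Other Techniques}
Filtering by a random sample goes back to Kumar et al.\ \cite{KMVV13}. Sampling with
probability inversely proportional to the gain was used for robustness to deletions by Zhang
et al.\ \cite{ZTG22}. Retaining the weight of deleted elements until they pay for a rebuild
appears in dynamic set cover \cite{BHN19}. The stages of Section \ref{sec:stages} follow a
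binary-counter schedule, as in \cite{BS80,DFLNZ23}, and Lemma \ref{lem:search} uses a union
bound over short descriptions in the manner of \cite{BEHW87}.

\subsection{Preliminaries}\label{sec:prelim}
We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only makes the problem harder.
A reinserted element is treated as a new copy. Elements with $f(\{e\})=0$ are ignored. We
often use that $\opt(X\cup X')\le\opt(X)+\opt(X')$.

\paragraph{Phases}
It suffices to handle sequences of at most $N$ updates, where $N\ge16$ is known, with $qN$
expected queries. Indeed, divide an arbitrary sequence into phases. A phase that begins with
$m$ live elements starts a new instance with $N=2m+16$, inserts those elements, and serves the
next $m+16$ updates. For each phase but the first, $N$ is at most four times the length of the
previous phase. So the amortized cost is $O(q)$, and always $N\le3n$.

Given $N$ and an accuracy $0<\eta\le1/120$, we put
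\[ \Lambda=\lceil C\ln(N/\eta)\rceil , \]
where $C$ is a sufficiently large absolute constant. We will take $\eta=\epsi/60$, so that
$\log(\Lambda/\eta)=O(\lambda)$.

\paragraph{Tickets}
Both of our data structures sample by issuing \emph{tickets}. A ticket has a \emph{holder},
which is an element, and one of at most $\Lambda$ \emph{levels}. After these are determined, a
coin may be tossed, which gives the ticket a \emph{yield} in $[0,a]$. The \emph{mass} of the ticket
is the conditional expectation of its yield given everything before the toss. The mass and yield of
a set of tickets are the corresponding sums.

Call a set of tickets \emph{regular} if it is obtained as follows. Take the tickets of one level
issued during some interval of the execution. Keep all of them, or those whose holders are deleted
by time $t$, or those whose holders are not deleted by time $t$, for some $t\le N$. The next lemma covers
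all regular sets at once, so it applies to intervals that depend on the coins.

\begin{lemma}\label{lem:conc}
Suppose at most $M$ tickets are issued. With probability $1-O(M^2N\Lambda e^{-\Lambda})$, every
regular set satisfies
\[ \mathrm{yield}\le2\,\mathrm{mass}+a\Lambda\qquad\text{and}\qquad
   \mathrm{mass}\le2\,\mathrm{yield}+2a\Lambda. \]
\end{lemma}
\begin{proof}
Number the tickets in order of issue. A regular set is specified by two serial numbers, a level,
a time and one of three types. Fix a specification. As the updates are fixed, whether ticket $s$
belongs to the set is determined before its coin is tossed. Let $Y_s$ and $y_s$ be its yield and mass
if it belongs, and $0$ otherwise. For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence
$\exp(\sum_s(Y_s-2y_s)/a)$ and $\exp(\sum_s(y_s/2-Y_s)/a)$ are supermartingales starting at $1$.
Each ends above $e^{\Lambda}$ with probability at most $e^{-\Lambda}$. A union bound over the
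specifications completes the proof.
\end{proof}

A ticket is \emph{valid} when issued. It may later become \emph{void}; this always happens when its holder
is deleted. A void ticket stays in its level until the contents of the level are discarded. We write
$u_j$ for the number of tickets currently in level $j$, and $v_j$ for the number of valid ones.

\section{The \scale Algorithm}\label{sec:scale}

The algorithm \scale gives every live element $e$ a label $\sigma(e)>0$. No label is much larger than
the optimum, and the elements whose labels are much smaller than the optimum are jointly
negligible.

Elements are divided into classes according to $\lfloor\log_2f(\{e\})\rfloor$, and each class is
handled separately. Alg.~\ref{alg:scale} treats the class $1\le f(\{e\})<2$. For the class
$2^s\le f(\{e\})<2^{s+1}$, it is run on $2^{-s}f$ and its labels are multiplied by $2^s$.

There are levels $-1,0,\dots,J$, where $J=\lceil\log_2N\rceil$. Level $j$ has a sample $A_j$,
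initially empty, which retains its deleted members. An element $e$ \emph{passes} level $j$ if
\[ f(e\mid A_j)\ge\max\{f(A_j)/k,\ 2^{-j}\}. \]
No element passes level $-1$. The sample $A_J$ stays empty, so every element passes level $J$.
Binary search therefore finds a level $j$ such that $e$ passes $j$ but not $j-1$; this does not require
passing to be monotone in $j$. Write $m_j=u_j/2^j$ and $v_{J+1}=0$.

\begin{algorithm}[t]
\caption{\scale, for elements with $1\le f(\{e\})<2$.}\label{alg:scale}
\begin{algorithmic}[1]
\Procedure{Label}{$e$}
\State find by binary search $j\in\{0,\dots,J\}$ such that $e$ passes $j$ but not $j-1$
\State issue a ticket of level $j$ to $e$, and then set $\sigma(e)\gets1+m_{j-1}+m_j$
\If{$j<J$} add $e$ to $A_j$ with probability $2^{-j}/f(e\mid A_j)$ \EndIf
\EndProcedure
\Procedure{Update}{$e$}
\State if $e$ is inserted, call \Call{Label}{$e$}; if $e$ is deleted, void its ticket
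\While{some level $j$ has $u_j-v_j>2(v_j+v_{j+1})$}\label{line:clear}
\State $E\gets$ the holders of the valid tickets of levels $j$ and $j+1$
\State void the valid tickets of level $j+1$; discard all tickets of level $j$; $A_j\gets\emptyset$
\State call \Call{Label}{$e'$} for each $e'\in E$
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scale}
On a fixed sequence of at most $N$ updates, \scale assigns at most $N$ labels and makes
$O(N\log\log N)$ queries. Let $P=11\Lambda^3$. With probability at least $1-\eta$, the following
hold after every update $t$:
\begin{enumerate}
\item[(a)] $\sigma(e)\le P\cdot\opt(X_t)$ for all $e\in X_t$;
\item[(b)] $\opt(\{e\in X_t:\sigma(e)\le x\})\le Px$ for all $x>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
At any moment, let $D$ be the number of deletions so far, and let $Y$ be the total size of the sets $E$.
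At most $D+Y$ tickets have been voided. Each iteration of line \ref{line:clear} discards more than
$2|E|$ void tickets. Thus $2Y\le D+Y$, so $Y\le D$. Hence at most $N$ labels are assigned, and each
costs $O(\log J)$ queries.

The yield of a ticket of level $j<J$ is the gain by which it increases $f(A_j)$. It lies in $[0,2]$,
and its mass is $2^{-j}$. There are at most $N$ classes, so with probability at least $1-\eta$ the
conclusion of Lemma \ref{lem:conc} holds in all of them. Assume this, and consider first the class
$1\le f(\{e\})<2$. We will use the following fact: while a ticket of level $j$ is valid, neither level
$j$ nor level $j-1$ is discarded.

\emph{Proof of (a).} Suppose that the class has a live element, so $\opt(X_t)\ge1$. Let $0\le i<J$.
The first member of $A_i$ has value at least $1$, each later member multiplies $f(A_i)$ by at least
$1+1/k$, and $f(A_i)\le2N$. Therefore $|A_i|\le1+(k+1)\ln(2N)\le k\Lambda$, and
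$f(A_i\cap X_t)\le\Lambda\,\opt(X_t)$. The current tickets of level $i$ with live holders form a regular
set. Its mass is at least $v_i/2^i$, and by submodularity its yield is at most $f(A_i\cap X_t)$. So
\[ v_i/2^i\le2\Lambda\,\opt(X_t)+4\Lambda\le6\Lambda\,\opt(X_t). \]
This also holds for $i=J$, because $v_J\le N$. When the loop ends, $u_j\le3v_j+2v_{j+1}$ for all $j$,
so $m_j\le42\Lambda\,\opt(X_t)$. If $e$ holds a valid ticket of level $j$, then $m_{j-1}$ and $m_j$ have
not decreased since $e$ was labeled. Hence $\sigma(e)\le85\Lambda\,\opt(X_t)\le P\cdot\opt(X_t)$. By
scaling, the same holds in every class.

\emph{Proof of (b).} Labels in this class are at least $1$, so let $x\ge1$. Fix $j$, and let $E_j$ be
the set of elements with a valid ticket of level $j$ and a label at most $x$. If $E_j\ne\emptyset$,
consider the moment at which the last of these tickets was issued. At that moment $m_j\le x$ and
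$m_{j-1}\le x$. The first inequality gives $|E_j|\le2^jx$. Let $A$ be the value of $A_{j-1}$ at that moment.
The second inequality and Lemma \ref{lem:conc} give $f(A)\le2x+2\Lambda\le4\Lambda x$. Each $e\in E_j$
failed level $j-1$ when its sample was a subset of $A$, so $f(e\mid A)\le f(A)/k+2^{1-j}$. Therefore
\[ \opt(E_j)\le f(A)+k\cdot f(A)/k+|E_j|\,2^{1-j}\le10\Lambda x. \]
Summing over $j$, the class contributes at most $10\Lambda^2x$. By scaling, so does every other class.

The class with index $s$ has a label at most $x$ only if $2^s\le x$. The classes with $2^{s+1}\le x/N$
have total value at most $x$. At most $\log_2N+2\le\Lambda$ classes remain, so the total is at most
$10\Lambda^3x+x\le Px$.
\end{proof}

\section{The \target Algorithm}\label{sec:target}

The algorithm \target is given a value $\Gamma>0$. It must obtain about $\Gamma/2$ whenever the optimum is at
least $\Gamma$. This section proves the following theorem.

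\begin{theorem}\label{thm:target}
Let $\Gamma>0$, $0<\eta\le1/120$ and $\lambda=\log(\eta^{-1}\log n)$. Against an oblivious adversary,
\target makes $O(\eta^{-4}\lambda^3)$ expected amortized queries per update and maintains a set
$S_t\subseteq X_t$ with $|S_t|\le k$. If $\opt(X_t)\ge\Gamma$, then $\E f(S_t)\ge(1/2-57\eta)\Gamma$.
\end{theorem}

We work within one phase of at most $N$ updates. Let $g=\min\{f/\Gamma,1\}$, which is monotone and
submodular, and let $\tau=1/(2k)$. The aim is to keep a sequence of \emph{picks}, each of gain at least $\tau$,
such that almost every live element has gain less than $\tau$ with respect to the picks. Deleted picks may
remain in the sequence as long as their total gain is small.

The algorithm has three parts. The \emph{levels} (Section \ref{sec:levels}) maintain $R$ sequences of
long-lived picks, one for each color of a random coloring. All colors share one schedule of rebuilds.
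Concentration may fail within one color, since a single pick can carry most of the value, but it holds for the average over
colors. The \emph{pointers} (Section \ref{sec:pointers}) test all elements against the
sequence of one random color, once every $T$ updates. The \emph{stages} (Section \ref{sec:stages}) extend that
sequence during the next $T$ updates. Since $T/k$ is polylogarithmic, $O(\lambda)$ stages suffice.

The parameters are
\[ R=\lceil\Lambda^2/\eta\rceil,\qquad W=\lceil(4/\eta)\ln(2\Lambda)\rceil+2,\qquad B=\lceil56W/\eta\rceil, \]
and $T$ is the least power of two that is at least $kR\Lambda^3$. If $N<T$, the levels and pointers are not used.
Otherwise, let $L\ge1$ be least with $B^LT/\eta\ge N$, and put
\[ c_j=B^{L-j}\,T/\eta\qquad(0\le j\le L). \]
Then $c_0\ge N$, $c_1\le N/\eta$, $L<\Lambda$ and $\Lambda/R\le\eta/L$.

\subsection{The Levels}\label{sec:levels}

On insertion, each element $e$ receives an independent, uniform color $\chi(e)\in\{1,\dots,R\}$. Each of the
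levels $1,\dots,L$ has a list of picks, which retains its deleted members. Let $A^r_j$ be the set of picks
of color $r$ in levels $1,\dots,j$. In this section, $e$ \emph{passes} level $j$ if
$g(e\mid A^{\chi(e)}_j)\ge\tau$. By convention, every element passes level $0$ and fails level $L+1$.

A ticket of level $j$ is issued only to an element $e$ that passes level $j$ at that moment. If $j\ge1$, let
$w=g(e\mid A^{\chi(e)}_j)$. With probability $R/(c_jw)\le1$, the element becomes a pick of level $j$ with
\emph{recorded gain} $w$. The yield of the ticket is then $w/R$, and otherwise it is $0$. Thus yields lie in $[0,1/R]$, and
\emph{every ticket of level $j\ge1$ has mass $1/c_j$}. No coin is tossed at level $0$.

Pseudocode is given in Alg.~\ref{alg:levels}. A new element receives one ticket, at the last level that it
passes. When the levels from $i$ upward are rebuilt, the holders of valid tickets of level $i-1$ climb as far as they
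can, collecting a ticket at each level. If this were all, an element could come to hold $L$ tickets, and its
deletion would be charged $L$ times. So a level that receives little mass when it is built is declared a
\emph{barrier}, and the elements that climb onto it \emph{resign} their lower tickets. Resignations can cause further
rebuilds. To damp this feedback, a barrier is allowed more void tickets than other levels, which is affordable because its
initial mass is small.

To state the rule for rebuilding, let $z_j$ be the number of tickets issued while the current level $j$ was built,
and let $\mu_j=z_j/c_j$. Initially all levels are empty barriers. Level $0$ is always a barrier and is never
rebuilt. A ticket of level $j$, $1\le j<L$, is \emph{late} if it was issued after the current level $j+1$ was built.
A pick is late if its ticket is. The \emph{damage} of level $i\ge1$ is
\[ d_i=(\text{number of void tickets of level }i)+\tfrac1B(\text{number of late tickets of level }i-1). \]
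Level $i\ge1$ is \emph{due} if
\begin{equation}\label{eq:due}
d_i>2z_i\cdot\mathbf 1[i\text{ is a barrier}]+\eta\Bigl(\sum_{j\ge i}u_j+\frac{v_{i-1}}B+\frac{c_i}L\Bigr).
\end{equation}
If $BN$ tickets are ever issued, the algorithm gives up and outputs $\emptyset$ for the rest of the phase.

\begin{algorithm}[t]
\caption{The levels of \target.}\label{alg:levels}
\begin{algorithmic}[1]
\Procedure{Place}{$e$}
\State find by binary search the last level $j\in\{0,\dots,L\}$ that $e$ passes
\State issue a ticket of level $j$ to $e$
\EndProcedure
\Procedure{Rebuild}{$i$}
\State discard all tickets and picks of levels $i,\dots,L$
\For{$h=i,\dots,L$} \Comment{build level $h$}
\For{each $e$ with a valid ticket of level $h-1$}
\If{$e$ passes level $h$} issue a ticket of level $h$ to $e$ \EndIf
\EndFor
\State $\beta\gets$ the highest barrier below $h$; \ $M_h\gets1/L+\sum_{\beta<j<h}\mu_j$
\State level $h$ is a barrier if and only if $\mu_h\le\eta M_h$\label{line:barrier}
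\If{$h$ is a barrier}
\State each holder of a ticket of level $h$ resigns: its valid tickets below $h$ become void
\EndIf
\EndFor
\State call \Call{Place}{$e$} for each live $e$ without a valid ticket
\EndProcedure
\Procedure{Update}{$e$}
\State if $e$ is inserted, call \Call{Place}{$e$}; if $e$ is deleted, void its tickets
\While{some level $i$ is due} \Call{Rebuild}{$i$} \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

Say that \textsc{Rebuild}$(i)$ \emph{touches} the elements that hold a valid ticket of level at least $i-1$ when it is
called. The following invariants hold between calls of \textsc{Rebuild}.
\begin{enumerate}
\item[(I1)] The valid tickets of a live element $e$ occupy a nonempty interval of levels, one per level, and no level of
the interval except possibly the lowest is a barrier. Let $\topl(e)$ be the highest level of the interval.
\item[(I2)] Every live element $e$ fails level $\topl(e)+1$.
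\end{enumerate}
For new and touched elements, both follow from the code. An element that \textsc{Rebuild}$(i)$ does not touch keeps its
tickets and has $\topl(e)+1<i$. It continues to fail that level, since $A^r_j$ only grows until a level at most $j$ is
rebuilt.

Let $\mathcal E_1$ be the event that the conclusion of Lemma \ref{lem:conc} holds, with $a=1/R$ and $M=BN$. The next
three lemmas assume $\mathcal E_1$. First, we show that barriers are frequent.

\begin{lemma}\label{lem:width}
At every moment, each element holds at most $W$ valid tickets.
\end{lemma}
\begin{proof}
By submodularity, the recorded gains of one color in one level sum to at most $1$. So the total yield of a level is at most
$1$, and $\mu_j\le2+2\Lambda/R\le3$. If level $h$ is not a barrier, then $M_h+\mu_h>(1+\eta)M_h$. Hence, if a barrier
is followed by $\rho$ levels that are not barriers, then $(1+\eta)^\rho/L\le1/L+3L\le4L$. This gives
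$\rho\le(2/\eta)\ln(4L^2)\le W-2$. By (I1), an element holds at most $\rho+1$ valid tickets, for the largest such
$\rho$, and possibly one more at a level under construction.
\end{proof}

Next, we bound the work. The main point is that the feedback from resignations dies out.

\begin{lemma}\label{lem:work}
At most $18WN/\eta$ tickets are issued, so the algorithm does not give up. The total number of touches is at most
$9BWN/\eta$.
\end{lemma}
\begin{proof}
Stop the execution at any moment. Let $I$ be the number of tickets issued and $Q$ the number of resignations, and let
$\Delta$ be $I/B$ plus the number of tickets ever voided. Then $\Delta\le2I$. A deletion or resignation voids at most $W$
tickets, so
\begin{equation}\label{eq:delta}
\Delta\le W(N+Q)+I/B.
\end{equation}
Say that \textsc{Rebuild}$(i)$ \emph{consumes} the damage $d_i$ present when it is called. The call discards the void tickets of
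level $i$, and the tickets of level $i-1$ cease to be late. So all calls together consume at most $\Delta$. By
\eqref{eq:due}, a call discards at most $d_i/\eta$ tickets. Every ticket issued is now valid, void or discarded, and hence
\begin{equation}\label{eq:I}
I\le WN+\Delta+\Delta/\eta\le WN+2\Delta/\eta.
\end{equation}

It remains to bound $Q$, which is at most the sum of $z_h$ over all barriers $h$ ever built. We divide these barriers into three groups.

\emph{Barriers $h$ discarded by \textsc{Rebuild}$(h)$.} Here $z_h\le d_h/2$, by \eqref{eq:due}. By (I1), a deletion or
resignation voids at most \emph{one} ticket that lies in a barrier. So the calls at barriers consume at most $N+Q+I/B$ in
total, and this group contributes at most $(N+Q+I/B)/2$.

Every other barrier $h$ is still present or was discarded by \textsc{Rebuild}$(i)$ for some $i<h$.

\emph{Other barriers $h$ such that level $h-1$ is not a barrier.} By line \ref{line:barrier},
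\[ \mu_h\le\eta(M_{h-1}+\mu_{h-1})\le(1+\eta)\mu_{h-1}, \]
so $z_h\le2z_{h-1}/B$. This version of level $h$ is the last one built on top of that version of level $h-1$. Therefore
each $z_{h-1}$ is used at most once, and the group contributes at most $2I/B$.

\emph{Other barriers $h$ such that level $h-1$ is a barrier.} Here $z_h\le\eta c_h/L$. Those still present contribute at
most $\eta c_1\le N$. A call \textsc{Rebuild}$(i)$ has $d_i>\eta c_i/L$, so those that it discards contribute at most
$d_i\sum_{h>i}B^{i-h}\le2d_i/B$. The group contributes at most $N+2\Delta/B$.

Adding the three bounds and solving for $Q$, we obtain
\[ Q\le3N+5I/B+4\Delta/B\le3N+13I/B. \]
By \eqref{eq:delta} and the choice of $B$,
\[ \Delta\le4WN+14WI/B\le4WN+\eta I/4. \]
Now \eqref{eq:I} gives $I\le9WN/\eta+I/2$. Thus $I\le18WN/\eta<BN$ and $\Delta\le9WN$. Each call consumes more than
$\eta c_L/L\ge1$, so the \textbf{while} loops terminate. Finally, by \eqref{eq:due}, \textsc{Rebuild}$(i)$ touches at most
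$v_{i-1}+\sum_{j\ge i}u_j\le Bd_i/\eta$ elements. The total is at most $B\Delta/\eta$.
\end{proof}

We turn to the value of the picks. Fix a color, and list its current picks in the order in which they were made. The
recorded gain $w_s$ of a pick $s$ was measured against earlier picks, all of which are still present. Therefore:
\begin{enumerate}
\item[(G1)] The gain of $s$ with respect to all earlier picks in the list is at most $w_s$.
\item[(G2)] If $s$ is not late, then this gain equals $w_s$.
\end{enumerate}
For (G2), note that a pick of level $j$ that is not late precedes all current picks of higher levels. So it was measured
against all earlier picks in the list.

\begin{lemma}\label{lem:loss}
Consider the levels after update $t_0$ has been processed, and let $t_0\le t<t_0+T$. The recorded gains of the picks that
are late, or are deleted by time $t$, sum over all colors to at most $54\eta R$.
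\end{lemma}
\begin{proof}
Let $m=\sum_{j=1}^Lu_j/c_j$ be the total mass. Since $c_{i-1}=Bc_i$, the mass of the void tickets plus the mass of the late
tickets equals $\delta=\sum_{i=1}^Ld_i/c_i$. No level is due. Divide the reverse of \eqref{eq:due} by $c_i$ and sum over $i$.
The sums $M_h$ of different barriers involve disjoint sets of levels, so $\sum_{h\text{ barrier}}\mu_h\le\eta(1+m)$. Also,
$\sum_i\sum_{j\ge i}u_j/c_i\le2m$ and $\sum_iv_{i-1}/c_{i-1}\le m+1$, where we use $v_0\le N\le c_0$. Therefore
\[ \delta\le2\eta(1+m)+\eta\bigl(2m+(m+1)+1\bigr)=\eta(5m+4). \]

By (G2), the picks of one color that are not late have recorded gains summing to at most $1$. So the tickets that are not
late have total yield at most $1$. They form one regular set in each level, and hence have mass at most
$2+2L\Lambda/R\le3$. Thus $m\le3+\eta(5m+4)$, which implies
\begin{equation}\label{eq:mass}
m\le4\qquad\text{and}\qquad\delta\le24\eta.
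\end{equation}

In each level, the late tickets form a regular set, and so do the tickets whose holders are deleted by time $t$. All but at
most $T$ of the latter are already void, by (I1). These $2L$ sets have total mass at most
$\delta+\sum_jT/c_j\le26\eta$. Their total yield is therefore at most $52\eta+2L\Lambda/R\le54\eta$.
\end{proof}

\subsection{The Pointers}\label{sec:pointers}

At the start of the phase, draw a uniform color $r^*$. The levels never use $r^*$. They compare the picks of color $r^*$
only with elements of that color, whereas a solution must be compared with all elements. The pointers do this.

\emph{Block} $b\ge1$ consists of the updates $(b-1)T+1,\dots,bT$, and \emph{boundary} $b$ is the moment after the levels have
processed this block. Boundary $0$ is the start of the phase. Let $i_b$ be the least $i$ such that \textsc{Rebuild}$(i)$ was
called during block $b$, or $L+1$ if there was no call. Let $i_0=1$.

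At boundary $b$, we \emph{search} every live element that was inserted during block $b$ or has a pointer $p(e)\ge i_b$. A
search sets $p(e)$ to the least $p\in\{1,\dots,L\}$ with $g(e\mid A^{r^*}_p)<\tau$, or to $L+1$ if there is none. It takes
$O(\lambda)$ queries by binary search. The set $A^{r^*}_p$ only grows during a block with $i_b>p$. So after every boundary,
\begin{equation}\label{eq:pointer}
g(e\mid A^{r^*}_{p(e)})<\tau\quad\text{for every live $e$ with }p(e)\le L.
\end{equation}

The searches of elements of color $r^*$ can be charged to touches. The other elements are about $R$ times as numerous, and
we need them to cost only about $R$ times as much. This is not immediate, because the picks depend on the coloring. It holds
because the set searched at a boundary has a short description.

\begin{lemma}\label{lem:search}
There is an event $\mathcal E_2$, determined by the colors and of probability $1-O(RN^2e^{-\Lambda})$, with the following
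property. For any colors and ticket coins in $\mathcal E_1\cap\mathcal E_2$, the number of searches, averaged over $r^*$, is
$O(BWN/\eta)$.
\end{lemma}
\begin{proof}
There are at most $N$ first searches. Let $Y^r_b$ be the set of elements that would be searched at boundary $b$, not for
the first time, if $r^*=r$.

\emph{Elements of color $r$.} Let $e\in Y^r_b$ have color $r$. Suppose that its previous search was at boundary $b'$ and set
its pointer to $p$. By (I2), $p\le\topl(e)+1$ at boundary $b'$. If $p=L+1$, then $e$ held a valid ticket of level $L$ at that
boundary. By \eqref{eq:mass}, there are at most $4c_LN/T=4N/\eta$ such pairs $(e,b')$. If $p\le L$, then \textsc{Rebuild}$(i)$
was called during block $b$ for some $i\le p$. Either $e$ was touched between boundary $b'$ and this call, or $\topl(e)$ is
unchanged and this call touches it. In both cases $e$ is touched between its two searches. By Lemma \ref{lem:work},
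\begin{equation}\label{eq:own}
\sum_r\sum_b|Y^r_b\cap\chi^{-1}(r)|\le9BWN/\eta+4N/\eta.
\end{equation}

\emph{A description of $Y^r_b$.} Let $a=a(b)$ be the last boundary before $b$ with $i_a\le i_b$. We claim that, given $g$ and
the update sequence, $Y^r_b$ is determined by $a$, $b$, the numbers $i_a,\dots,i_b$, and the picks of color $r$ in each level at
the boundaries $a,\dots,b$.

Consider the truncated pointer $\bar p(e)=\max\{p(e),i_b-1\}$. A live element that is not searched at boundary $a$ has
$p(e)<i_a\le i_b$, and by \eqref{eq:pointer} a search would not have increased its pointer. So after boundary $a$, all truncated
pointers are as if every live element had been searched, and they are determined by the picks at $a$. For $a<s\le b$ we have
$i_s\ge i_b$, so the truncated pointers determine which elements are searched at boundary $s$. The picks at $s$ determine the
results. This proves the claim.

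A level has at most $2k$ picks of one color, since their recorded gains are at least $\tau$ and sum to at most $1$. Hence, for given $a$ and
$b$, the set $Y^r_b$ belongs to a family $\mathcal F_{a,b}$ that does not depend on any random choice and has size at most
\[ \bigl((L+1)(N+1)^{2kL}\bigr)^{b-a+1}\le\exp\bigl((b-a)kL\Lambda\bigr). \]

\emph{All elements.} For a fixed set $Y$, we have $\E\exp(-|Y\cap\chi^{-1}(r)|)\le\exp(-|Y|/(2R))$. By Markov's inequality,
\begin{equation}\label{eq:occam}
|Y|\le2R\bigl(|Y\cap\chi^{-1}(r)|+2(b-a)kL\Lambda\bigr)
\end{equation}
fails with probability at most $\exp(-2(b-a)kL\Lambda)$. Let $\mathcal E_2$ be the event that \eqref{eq:occam} holds for all $r$,
all $a<b$ and all $Y\in\mathcal F_{a,b}$. A union bound gives the stated probability.

The intervals $(a(b),b]$ of boundaries with the same value of $i_b$ are disjoint, so $\sum_b(b-a(b))\le(L+1)N/T$. On
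$\mathcal E_2$, it follows that
\[ \frac1R\sum_r\sum_b|Y^r_b|\le2\sum_r\sum_b|Y^r_b\cap\chi^{-1}(r)|+4RkL\Lambda\,(L+1)\frac NT. \]
The last term is at most $4N$, since $T\ge kR\Lambda^3$. Together with \eqref{eq:own}, this proves the lemma.
\end{proof}

\subsection{The Stages and the Output}\label{sec:stages}

At each boundary we store a copy $K$ of the picks of color $r^*$, with a record of which are late. We also store the set $U$ of live
elements with pointer $L+1$. Before boundary $1$, both are empty.

Let $H$ be the least positive integer with $2^H\ge2T(H+1)/(\eta^2k)$. Since $T\le2kR\Lambda^3$, we have $H=O(\lambda)$. For
$0\le i\le H$, \emph{stage} $i$ has period $T_i=T/2^i$ and parameter $\gamma_i=(H+1)T_i/\eta$. It has a list $F_i$ of picks
and a set $Z_i$ of pending elements, both initially empty. The stage is recomputed whenever $t/T_i$ is an integer; in particular, this
happens after every update if $T_i\le1$. Whenever a stage is recomputed, so are all later stages. This schedule does not depend on
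any coin. Pseudocode is given in Alg.~\ref{alg:stages}.

\begin{algorithm}[t]
\caption{The stages of \target, run after the levels and pointers have processed update $t$.}\label{alg:stages}
\begin{algorithmic}[1]
\State add an inserted element to every $Z_i$; remove a deleted element from every $Z_i$
\For{$i=0,\dots,H$ such that $t/T_i$ is an integer}
\State $F_i\gets\emptyset$, \ $Z_i\gets\emptyset$
\For{each $e\in Z_{i-1}$, where $Z_{-1}=U$}
\State $w\gets g(e\mid K\cup F_0\cup\dots\cup F_i)$
\If{$w\ge\tau$}
\State with probability $\min\{1,1/(\gamma_iw)\}$, append $e$ to $F_i$ with recorded gain $w$
\State otherwise, add $e$ to $Z_i$
\EndIf
\EndFor
\EndFor
\State $G\gets$ the picks in $K\cup F_0\cup\dots\cup F_H$ that are live and not late
\If{$|G|\ge k$} \textbf{return} any $k$ elements of $G$ \EndIf
\State \textbf{return} a uniformly random subset of $G\cup Z_H$ of size $\min\{k,|G\cup Z_H|\}$
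\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stages}
Fix the colors, the ticket coins and $r^*$. At any time $t$ and for any stage $i$, we have $\E|Z_i|\le2\gamma_i$, and the
deleted members of $F_i$ have expected total recorded gain at most $\eta/(H+1)$.
\end{lemma}
\begin{proof}
Consider the last recomputation of stage $i$, regarding the start of the phase as a recomputation on an empty input. Fewer than $T_i$ updates have
occurred since. An element with $w\ge\tau$ contributes expected recorded gain $\min\{w,1/\gamma_i\}$, and it can enter $Z_i$ only
if this minimum is $1/\gamma_i$. The recorded gains in $F_i$ sum to at most $1$. So the expected number of elements that enter $Z_i$
during the recomputation is at most $\gamma_i$. Later insertions add at most $T_i\le\gamma_i$ more.

All elements examined in the recomputation were live at that time. Those deleted since belong to a fixed set of at most $T_i$
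elements. Each contributes expected recorded gain at most $1/\gamma_i$, and $T_i/\gamma_i=\eta/(H+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:target}]
Let $\mathcal E=\mathcal E_1\cap\mathcal E_2$, or the sure event if $N<T$. It is determined by the colors and ticket coins, which
are independent of $r^*$. For any constant $C'$, it fails with probability at most $(\eta/N)^{C'}$ if $C$ is large enough.

\emph{Approximation.} Let $\opt(X_t)\ge\Gamma$, so that some $O\subseteq X_t$ with $|O|\le k$ has $g(O)=1$. Let $A$ be the list
consisting of $K$, followed by $F_0,\dots,F_H$. Each pick of a stage was measured against all of its predecessors in $A$, and is
never late. Thus (G1) and (G2) hold for $A$. By submodularity,
\[ g(A)\le\sum_{s\in A}w_s,\qquad\text{and}\qquad g(G')\ge\sum_{s\in G'}w_s\quad\text{for all }G'\subseteq G. \]
If $|G|\ge k$, the output therefore has $g$-value at least $k\tau=1/2$.

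Suppose that $|G|<k$. Every live element $e\notin Z_H$ has $g(e\mid A)<\tau$. Indeed, either $e$ had a pointer at most $L$ at
the last boundary, and \eqref{eq:pointer} applies; or the first stage $i$ with $e\notin Z_i$ examined $e$ in its last
recomputation, and picked it or found its gain to be less than $\tau$. Hence $1=g(O)\le g(A\cup Z_H)+k\tau$. Let
$\ell=\sum_{s\in A\setminus G}w_s$. Since $G\subseteq A$,
\[ g(G\cup Z_H)\ge g(G)+g(A\cup Z_H)-g(A)\ge1/2-\ell. \]
A uniformly random subset that contains a fraction $\alpha$ of a set has, by submodularity, at least a fraction $\alpha$ of its
value in expectation. Here $\alpha\ge k/(k+|Z_H|)\ge1-|Z_H|/k$. As $g\le1$, in both cases the output has expected $g$-value at least
\[ 1/2-\ell-|Z_H|/k . \]

Now condition on colors and ticket coins in $\mathcal E$. The color $r^*$ is still uniform, so by Lemma \ref{lem:loss} the picks in
$K$ contribute at most $54\eta$ to $\E\ell$. By Lemma \ref{lem:stages}, the stages contribute at most $\eta$, and
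$\E|Z_H|\le2\gamma_H\le\eta k$. Since $\Pr[\mathcal E]\ge1-\eta$, we conclude that $\E g(S_t)\ge1/2-57\eta$. Finally,
$f\ge\Gamma g$.

\emph{Queries.} Assume $\mathcal E$. Each call of \textsc{Place} issues a ticket and makes $O(\lambda)$ queries. Each test in the
inner loop of \textsc{Rebuild} can be charged to a touch or to the ticket just issued at the previous level. By Lemmas
\ref{lem:work} and \ref{lem:search}, the levels and pointers make
\[ O(\lambda BWN/\eta)=O(N\eta^{-4}\lambda^3) \]
queries in expectation. Every element of $U$ was searched at the boundary where $U$ was formed, so this bound also covers stage $0$. A
stage $i\ge1$ is recomputed at most $N/T_i$ times, on an input of expected size at most $2\gamma_{i-1}=4\gamma_i$. These stages make
$O(NH^2/\eta)$ queries in total.

In every execution, the limit of $BN$ tickets bounds the number of rebuilds by $2BN$, so the number of queries is polynomial in
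$N/\eta$. The failure of $\mathcal E$ therefore contributes $O(1)$ to the expectation. The phases of Section \ref{sec:prelim} complete
the proof.
\end{proof}

\section{Fully Dynamic Algorithm with Ratio $1/2-\epsi$}\label{sec:main}

We now combine the two algorithms into \qd. Let $\eta=\epsi/60$, and consider a phase of at most $N$ updates. Run \scale, and let
$P=11\Lambda^3$ as in Theorem \ref{thm:scale}. For each integer power $\Gamma$ of $1+\eta$, define
\[ X^\Gamma_t=\{e\in X_t:\ \eta\Gamma/P<\sigma(e)\le2P\Gamma\}. \]
A copy of \target with value $\Gamma$ is created when this set first becomes nonempty. It has its own coins and its own phases. After
each update, the changes to $X^\Gamma_t$ are passed to it, deletions first. To produce $S_t$, take a live element of largest label,
evaluate the outputs of the copies whose sets contain that element, and return the best one.

\begin{proof}[Proof of Theorem \ref{thm:main}]
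Condition on the coins of \scale. The update sequence of every copy is then fixed, so Theorem \ref{thm:target} applies to it.

A label lies in the ranges of $O(\eta^{-1}\log(P/\eta))=O(\lambda/\eta)$ values of $\Gamma$. In each of these copies, it causes at
most one insertion and one deletion. At most $N$ labels are assigned, so the copies receive $O(N\lambda/\eta)$ updates in total. They
make $O(N\eta^{-5}\lambda^4)$ queries in expectation. This dominates the cost of \scale and of selecting the outputs.

For the ratio, suppose that (a) and (b) of Theorem \ref{thm:scale} hold and that $\opt(X_t)>0$. Let $\Gamma$ be the largest power
of $1+\eta$ with $(1+\eta)\Gamma\le\opt(X_t)$. Then $\opt(X_t)<(1+\eta)^2\Gamma\le2\Gamma$, so by (a) no label exceeds
$2P\Gamma$. By (b), the elements with labels at most $\eta\Gamma/P$ have optimum at most $\eta\Gamma$. Hence
\[ \opt(X^\Gamma_t)\ge\opt(X_t)-\eta\Gamma\ge\Gamma. \]
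In particular, $X^\Gamma_t$ is nonempty, so it contains every element of largest label, and the output of this copy is among those
evaluated. Properties (a) and (b) hold with probability at least $1-\eta$. Therefore
\[ \E f(S_t)\ge(1-\eta)\,\frac{1/2-57\eta}{(1+\eta)^2}\,\opt(X_t)\ge(1/2-60\eta)\,\opt(X_t). \]
The phases of Section \ref{sec:prelim} remove the need to know $N$.
\end{proof}

\section{Conclusions}
Against an oblivious adversary, the optimal ratio $1/2-\epsi$ for fully dynamic SMCC can be maintained in expectation with
$\mathrm{poly}(\log\log n,1/\epsi)$ amortized queries, for every $k$. For fixed $\epsi$, deletions thus cost at most a power of
$\log\log n$ over the constant number of queries per element that suffices on a stream. We have not proved a superconstant lower
bound, and it remains open whether a constant number of queries per update gives a constant ratio. It is also open whether our bound can
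be achieved in the worst case for each update, or with queries that contain only live elements.

\end{document}
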